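# No Polynomial-Time Class of Strategy-proof Mechanisms Is Universal, Unless the Polynomial Hierarchy Collapses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a class of mechanisms can be strategy-proof for all parameter values, run in polynomial time, and approximate every strategy-proof mechanism of polynomial size. We show that it cannot, unless coNP ⊆ NP/poly. For assignment problems with $n$ agents and correlated types, no such class can guarantee agreement with a strategy-proof target on a $1/n+\epsilon$ fraction of the agents, although $1/n$ is trivial. This holds for randomized mechanisms without money and deterministic mechanisms with money. For deterministic mechanisms, a constant error remains with two independent agents. The obstacle extends to revenue, even with lotteries. For two independent additive bidders, with values correlated across items, no such class of individually rational auctions can guarantee 99.8% of the optimal revenue, even when a polynomial-size deterministic auction extracts the entire surplus. The complexity assumption is necessary: if it fails, one class, using polynomial advice, contains all polynomial-size deterministic strategy-proof mechanisms.

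## 1 INTRODUCTION

Automated mechanism design replaces the construction of a mechanism by a search over a class of mechanisms. Ideally, the designer would use one class for all applications, much as one uses neural networks in prediction problems. Such a class should have three properties:

1) Every member is feasible and strategy-proof on all reports.
2) Its members can be evaluated in polynomial time.
3) Every small strategy-proof mechanism is approximated by a small member.

Existing methods give up one of these. For example:

- **Feasibility transforms:** Narasimhan and Parkes [1] learn arbitrary agent-independent prices, and then remove conflicts with a transform due to Hashimoto [2]. The transform leaves feasible rules unchanged, but it enumerates each agent's type space, which has $m!$ elements for rankings of $m$ items. They ask how it can be implemented efficiently for infinite type spaces, and how their framework can be applied to revenue.
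- **Neural auctions:** RegretNet is only approximately strategy-proof [3]. Affine maximizers are strategy-proof but restricted [4]. GemNet is strategy-proof and expressive, but it repairs its menus on a grid whose size is exponential in the number of items [5].

This raises the following question:

*Can strategy-proofness be guaranteed by construction, at polynomial cost, without losing good mechanisms?*

We show that the answer is no, assuming coNP ⊄ NP/poly. This assumption holds unless the polynomial hierarchy collapses [6]. We call a class with properties 1 and 2 an *architecture*, and prove the following worst-case limits on its polynomial-size members.

| Setting | Types across agents | Architecture | Cannot guarantee |
|---|---|---|---|
| Assignment, any $n\ge2$ | correlated | randomized without money, deterministic with money | agreement $1/n+\epsilon$ with the target |
| Assignment, $n=2$ | independent | deterministic | agreement $39/40$ with the target |
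| Additive bidders, $n=2$ | independent | randomized, individually rational | $0.998$ of the optimal revenue |
| Unit-demand bidders, $n=2$ | correlated | randomized, individually rational | $7/8+\epsilon$ of the target's revenue |

In every row the target is itself deterministic, strategy-proof and of polynomial size. The designer may know the target and the distribution, and may train for an unlimited time. What fails is the existence of good parameters.

The proofs rest on one observation. A parameter vector with good performance certifies that this performance is achievable by a strategy-proof mechanism, and the certificate can be checked by sampling. We construct markets in which good performance is achievable exactly when a given system of constraints has no good solution. The difficulty is that conflicts confined to rare types can be removed cheaply. We must therefore make a single solution damage a constant fraction of the menus, for every mechanism, including those that know the solution.

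### 1.1 RELATED WORK

The closest work in aim is that of Brânzei and Procaccia [7], who study mechanisms whose truthfulness can be verified efficiently, with results for facility location. Curry et al. [8] certify regret bounds for auction networks by integer programming. Milionis and Pires [9] test whether a single-parameter rule is close to incentive compatible. Our bounds hold for all polynomial-time representations and verification methods at once. The tension among strategy-proofness, expressiveness and multiple bidders was formulated by Curry, Sandholm and Dickerson [4].

Other hardness results show that optimal mechanisms are hard to find or run [10, 11], that efficient truthful mechanisms can be much worse than efficient algorithms [12], or that algorithms cannot be made truthful in a black-box manner [13]. In our instances an efficient truthful solution exists, and its code is available.

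Three ingredients are borrowed. Ruling out a good characterization because it would provide short refutations follows Cook and Reckhow [14] and Karp and Papadimitriou [15]. The encoding of satisfiability as set disjointness adapts an idea of Williams [16]. The results for independent types use a theorem of Håstad [17].

**Organization.** Sections 2 and 3 give the setting and the standard facts that we need. Section 4 defines architectures and the proof method. Section 5 proves the tight bound for assignment, and Section 6 treats independent types and revenue.

## 2 PROBLEM SETTING

A *market* has $n$ agents and $m$ items. An outcome is *feasible* if no item is given to two agents. Each agent receives at most one item, except when we consider additive bidders, and may be left unassigned.

Without money, a type is a ranking of the items, and being unassigned is worst. A mechanism is *strategy-proof* if, for all reports of the others and every $k$, truthful reporting maximizes an agent's probability of receiving one of its top $k$ items.

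With money, a type is a vector of non-negative values. A mechanism is strategy-proof if, for all reports of the others, truthful reporting maximizes expected value minus payment. It is *individually rational* if this expected utility is non-negative at every profile. Payments lie between zero and the agent's total reported value. The market fixes the number of bits in a report. After rescaling, all values in our constructions are integers of polynomial size.

The word "mechanism" always includes feasibility on all profiles. To treat both settings together, we describe types by values. Without money, the agent then ranks items by value, with ties broken in a fixed order.

Following [1], the distance between assignments is $\ell(y,y')=\frac1n\sum_i\mathbf 1(y_i\ne y_i')$. The *agreement* of a mechanism $f$ with a target rule $g$ under a type distribution $\mathcal D$ is
$$1-\mathbf E_{\theta\sim\mathcal D}\big[\ell(g(\theta),f(\theta))\big].$$

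## 3 PROPERTIES OF STRATEGY-PROOF MECHANISMS

A rule is *agent-independent* if each agent receives a best option from a menu that depends only on the reports of the others. Our menus always include the option of receiving and paying nothing. An agent-independent rule that is feasible on all profiles is a strategy-proof mechanism [1]. We also use two standard monotonicity properties.

**Lemma 1.** *Fix a strategy-proof mechanism, an agent, and the reports of the others.*

*(a) Without money, suppose two rankings place the sets $U^*\subseteq U$ above item $o$. Then the first receives $o$ with at least the probability that the second does.*

*(b) With money, if reports $v^*$ and $v$ receive the vectors of item probabilities $a^*$ and $a$, then $\langle v^*-v,\,a^*-a\rangle\ge0$.*

*Proof.* (a) Let $F(T)$ be the largest probability, over all reports, of receiving an item in $T$. Every ranking that begins with $T$ attains it. So a ranking with exactly $U$ above $o$ receives $o$ with probability $F(U\cup\{o\})-F(U)$, and likewise for $U^*$. Consider a ranking that lists $U^*$, then $o$, then $U\setminus U^*$. It receives an item of $U\cup\{o\}$ with probability $F(U\cup\{o\})$, and an item of $U$ with probability at most $F(U)$. The claim follows by subtraction.

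(b) Add the two incentive constraints. □

## 4 A GENERAL FRAMEWORK FOR LOWER BOUNDS

**Definition 1 (Architecture).** An *architecture* is a polynomial-time algorithm that maps a market, a parameter string $w$ and a profile to an outcome, such that every market and every $w$ give a strategy-proof mechanism. The algorithm may be randomized, and may use polynomial advice that depends on the market and on $|w|$.

**Example 1.** Any method that attaches efficiently checkable proofs of strategy-proofness to circuits is an architecture. The string $w$ holds a circuit and a proof, and nothing is assigned if the proof is invalid. A polynomial-time feasibility transform also gives an architecture, with $w$ holding the menu functions and any training data.

**Example 2.** Let $w$ describe the menu function and tie-breaking rule of agent 1, and leave all other agents unassigned. This architecture has agreement at least $1/n$ with every assignment rule given by polynomial-size menu functions.

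A *benchmark* is a family of pairs $(g_\psi,\mathcal D_\psi)$ indexed by strings $\psi$. Here $g_\psi$ is a deterministic strategy-proof mechanism, and circuits of size polynomial in $|\psi|$ evaluate $g_\psi$ and sample $\mathcal D_\psi$ (up to negligible error). An architecture *attains* a performance level on the benchmark if there is a polynomial $p$ such that, for all but finitely many $\psi$, some $w$ with $|w|\le p(|\psi|)$ reaches that level.

Let $\mathcal Y$ and $\mathcal N$ be disjoint sets of instances, with a polynomial-time reduction that maps satisfiable formulas into $\mathcal Y$ and unsatisfiable ones into $\mathcal N$. To each instance we attach a market, a distribution $\mathcal D_\psi$, and a score of profile-outcome pairs that is bounded by a constant. All three are computable from $\psi$ in polynomial time, possibly with advice. Each of our proofs has two steps.

**Step I: Feasibility.** For $\psi\in\mathcal N$, we exhibit a strategy-proof target $g_\psi$. These targets form the benchmark.

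**Step II: Obstruction.** For $\psi\in\mathcal Y$, we show that every strategy-proof mechanism has expected score at most a constant $\tau$.

**Lemma 2.** *Suppose Step II holds for the mechanisms of some architecture, and the architecture attains expected score $\tau+\gamma$ on $\mathcal N$ for a constant $\gamma>0$. Then* coNP ⊆ NP/poly.

*Proof.* Given $\psi$ and a string $w$ with $|w|\le p(|\psi|)$, run the architecture on independent samples from $\mathcal D_\psi$. Accept if the average score exceeds $\tau+\gamma/2$.

By Hoeffding's inequality, polynomially many samples estimate the expected score to within $\gamma/3$, except with probability $2^{-|\psi|-p(|\psi|)-2}$. By a union bound, one choice of random bits works for all $\psi$ of a given length and all $w$. Add these bits, and the finitely many exceptions, to the advice. Now some $w$ is accepted when $\psi\in\mathcal N$, and none is accepted when $\psi\in\mathcal Y$. Hence unsatisfiability is in NP/poly. □

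## 5 A TIGHT LIMIT ON APPROXIMATION

Our first result says that Example 2 cannot be improved.

**Theorem 3.** *Assume* coNP ⊄ NP/poly. *For every $n\ge2$ and $\epsilon\in(0,1)$, there is an $n$-agent assignment benchmark, with correlated types and polynomial-size menu functions, on which no architecture attains agreement $1/n+\epsilon$. This holds for all architectures without money, and for deterministic architectures with money.*

The complexity assumption cannot be weakened.

**Proposition 4.** *If* coNP ⊆ NP/poly, *then one deterministic architecture contains every deterministic strategy-proof mechanism, with a parameter string polynomial in its circuit size.*

*Proof.* A violation of feasibility or strategy-proofness is witnessed by at most two profiles, so the valid circuits form a language in coNP. By hypothesis they have polynomial-size proofs that can be checked with advice. Apply Example 1. Individual rationality can be included in the same way. □

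For transforms, which must also find the parameters, a weaker assumption suffices.

**Corollary 5.** *Fix $n$, $\epsilon$ and a setting of Theorem 3. Consider a randomized transform that receives the code of an agent-independent rule and of a sampler. Suppose that, with probability at least $0.9$, it returns a strategy-proof mechanism, which has agreement at least $1/n+\epsilon$ with the rule whenever the rule is feasible on all profiles. If the transform and its output run in polynomial time, then* NP ⊆ BPP. *If they run in time $2^{o(m)}$ times a polynomial, the randomized exponential time hypothesis fails.*

Without money, the transform used in [1] evaluates the rule $2^{O(m\log m)}$ times for fixed $n$. Under that hypothesis, its exponent is therefore optimal up to a factor $O(\log m)$.

### 5.1 PROOF

We first describe the idea. Each agent is offered one public item, along with some private items that divert unexpected types away from it. On typical profiles the offered public items are distinct. On certain other profiles they coincide, and feasibility depends on the diversion. The diversion fails precisely when the reports combine to a satisfying assignment.

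**Formulas as sets.** Let $\psi$ be a 3-CNF formula with $k$ variables and $M$ clauses. We may assume that each clause has three distinct variables and that every variable occurs. Let $\mathcal Y$ be the satisfiable formulas and $\mathcal N$ the others.

Put $J=[M]\times\{0,1\}^3$. For $x\in\{0,1\}^k$, let $x|_c$ be its restriction to clause $c$, and let $\nu_c$ be the pattern that falsifies $c$. Define
$$A_x=\{(c,x|_c):c\in[M]\},\qquad B_y=\{(c,\,y|_c\oplus\nu_c):c\in[M]\}.$$
Then
$$A_x\cap B_y=\emptyset\iff x\oplus y\text{ satisfies }\psi.\tag{1}$$

**Items.** Let $L=\lceil4n/\epsilon\rceil$. The *public items* are $0,1,\dots,nL$. Each agent $i$ has its own copy $Z_i$ of $\{0,\dots,L+1\}\times J$, called its *private items*. For $0\le\lambda\le L$, define the subset
$$U(\lambda,x)=\big(\{0,\dots,\lambda-1\}\times J\big)\cup\big(\{\lambda\}\times(J\setminus B_x)\big)\cup\big(\{\lambda+1\}\times A_x\big)$$
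of $Z_i$. By (1),
$$U(\lambda,x)\subseteq U(\lambda+1,y)\iff x\oplus y\text{ satisfies }\psi.\tag{2}$$
A report has *label* $(\lambda,x)$ if the items that it strictly prefers to all public items are exactly $U(\lambda,x)$. A report has at most one label, and the label is easy to compute.

**The target.** Suppose all agents $j\ne i$ report labels $(\lambda_j,x_j)$ with $\sum_{j\ne i}\lambda_j\le L$. Set
$$\hat\lambda_i=L-\sum_{j\ne i}\lambda_j,\qquad\hat x_i=\bigoplus_{j\ne i}x_j,\qquad o_i=\sum_{j\ne i}j\lambda_j+i(\hat\lambda_i-1).$$
Note that $0\le o_i\le nL$. The rule $g_\psi$ offers agent $i$, for free, the public item $o_i$ and the items of $Z_i\setminus U(\hat\lambda_i,\hat x_i)$. In all other cases it offers nothing.

**The distribution.** Let $\xi$ map the public items to $\{1,\dots,L\}$. The type $(\lambda,x,\xi)$ has value $\xi(o)$ for each public item $o$, value $L+1$ on $U(\lambda,x)$, and value $0$ elsewhere. Let $\Omega$ be the set of tuples $(\lambda_i,x_i,\xi_i)_{i\in[n]}$ with $\sum_i\lambda_i=L$ and $\bigoplus_ix_i=0$. The distribution $\mathcal D_\psi$ is uniform on $\Omega$.

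On $\Omega$ we have $\hat\lambda_i=\lambda_i$ and $\hat x_i=x_i$. Thus $g_\psi$ gives each agent $i$ the item $o_i$, whether or not $\psi$ is satisfiable.

**Lemma 6.** *If $\psi$ is unsatisfiable, then $g_\psi$ is feasible on all profiles.*

*Proof.* Only public items can be contested. If two agents are offered anything, then all $n$ reports have labels. Put $t=L-\sum_j\lambda_j$. Then $\hat\lambda_i=\lambda_i+t$, and
$$o_i=\sum_jj\lambda_j+i(t-1).$$
If $t\ne1$, the offered public items are distinct. If $t=1$, then (2) shows that agent $i$ is offered an item of $U(\lambda_i,x_i)$. So no agent takes a public item. □

**Lemma 7.** *If $\psi$ is satisfiable, then every strategy-proof mechanism (deterministic, if there is money) has agreement at most $1/n+\epsilon/2$ with $g_\psi$.*

*Proof.* Let $x^*$ satisfy $\psi$. For a tuple $\theta^*=(\lambda_i,x_i,\xi_i)_i$, write $o^*=\sum_jj\lambda_j$. Let $\Omega^*$ consist of the tuples with
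$$\sum_i\lambda_i=L-1,\qquad\bigoplus_ix_i=x^*,\qquad\xi_i(o^*)\ge2\ \text{ for all }i.$$
Counting gives
$$\frac{|\Omega^*|}{|\Omega|}=\frac{L}{L+n-1}\Big(1-\frac1L\Big)^n\ge1-\frac{2n}{L}\ge1-\frac\epsilon2.$$

For $\theta^*\in\Omega^*$, obtain $\theta^{(i)}$ by changing agent $i$ alone: increase $\lambda_i$ by one, replace $x_i$ by $x_i\oplus x^*$, and decrease $\xi_i(o^*)$ by one. For each $i$, this is an injection of $\Omega^*$ into $\Omega$. At $\theta^{(i)}$, the target gives agent $i$ the item $o^*$.

When agent $i$ moves from $\theta^{(i)}$ to $\theta^*$, its value for $o^*$ strictly rises. By (2), none of its other values rises. Lemma 1 then shows that, for the given mechanism $f$,
$$\mathbf P\big(f_i(\theta^{(i)})=o^*\big)\le\mathbf P\big(f_i(\theta^*)=o^*\big).$$
Indeed, without money the set of items ranked above $o^*$ can only shrink. With money, $o^*$ is the only outcome whose value rises, so an agent who received it must keep it.

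By feasibility at $\theta^*$, the right-hand sides sum over $i$ to at most $1$. The pairs $(\theta^{(i)},i)$ therefore contribute at most $1/n$ to the agreement. The remaining pairs form at most an $\epsilon/2$ fraction of $\Omega\times[n]$. □

Lemmas 2, 6 and 7 prove Theorem 3.

For Corollary 5, apply the transform to $(g_\psi,\mathcal D_\psi)$ and estimate the agreement by sampling. By Lemmas 6 and 7, this decides satisfiability with bounded error. For fixed $n$ and $\epsilon$ we have $m=O(M)$. By the sparsification lemma [18], a $2^{o(M)}$-time randomized algorithm for 3-SAT refutes the randomized exponential time hypothesis. □

## 6 APPLICATIONS

We now apply the method to independent types and to revenue. For independent types we need a version of (1) with a gap.

Håstad [17] proved that, for every $\eta>0$, it is NP-hard to distinguish systems of linear equations modulo 2 in which a $1-\eta$ fraction can be satisfied from those in which at most a $1/2+\eta$ fraction can. For systems $\psi$ of $M$ equations $\langle\alpha_e,x\rangle=\beta_e$, we may therefore take:

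- $\mathcal Y$: some $x^*$ violates at most $\eta M$ equations, where $\eta=0.001$.
- $\mathcal N$: every assignment violates at least $0.49M$ equations.

By repeating equations we may assume that $M$ is large.

Call the elements of $J=[M]\times\{0,1\}$ *keys*. For a key $j$, let $\bar j$ be the other key of the same equation. A *transversal* is a set with one key per equation. In Theorems 8 and 10 we use the transversals
$$A_x=\{(e,\langle\alpha_e,x\rangle):e\in[M]\},\qquad B_y=\{(e,\langle\alpha_e,y\rangle+\beta_e+1):e\in[M]\}.$$
They share a key on exactly those equations that $x\oplus y$ violates.

### 6.1 ASSIGNMENT WITH INDEPENDENT TYPES

**Theorem 8.** *Assume* coNP ⊄ NP/poly. *With or without money, there is a two-agent assignment benchmark, with types that are independent and uniform on their supports, on which no deterministic architecture attains agreement $39/40$.*

The obstruction uses incentive constraints only among supported types. If these are taken as the type spaces, the smoothness assumption of [1] holds with $\alpha=1$. We need a combinatorial lemma.

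**Lemma 9.** *For large $M$ there are $r=O(\log M)$ and $5000M$ lists, each of polynomially many $r$-tuples of equations, such that:*

*(a) every set of at least $0.49M$ equations contains a tuple from every list;*

*(b) every set of at most $0.48M$ equations contains tuples from at most 2% of the lists.*

*Proof.* Let $r$ be least with $3M(48/49)^r\le0.01$. Fill each list with $\lceil2M\cdot0.49^{-r}\rceil$ independent uniform tuples. Property (a) fails with probability at most $5000M\cdot2^Me^{-2M}$. A fixed set as in (b) contains a tuple from a fixed list with probability at most $0.01$. By Hoeffding's inequality and a union bound, (b) fails with probability at most $2^Me^{-M}$. □

*Proof of Theorem 8.* Fix such lists as advice. There is one public item $o$. Each agent has a private item $(z,\kappa)$ for every list $z$ and every tuple $\kappa\in J^r$ whose equations form a tuple of list $z$. There are polynomially many items.

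We describe agent 1. Agent 2 is the same with $A$ and $B$ exchanged. A type consists of a kind, a list $z$, an assignment $x$ and a key $j$, all uniform and independent. There are two kinds:

- A *coded* type has value $4$ for $o$, and value $5$ for the items $(z,\kappa)$ with $\kappa\subseteq A_x$.
- A *probe* type has value $2$ for $o$, and value $5$ for all items $(z',\kappa)$ with $j\in\kappa$.

To make the description of a type readable from the report, we add two items for each of its bits, valued $(1,0)$ or $(0,1)$. All other values are $0$.

If agent 2 reports a coded type with assignment $y$, the target offers agent 1, for free, the item $o$ and all its private items $(z',\kappa)$ with $\kappa\subseteq B_y$. Otherwise it offers nothing.

*Feasibility.* Let $\psi\in\mathcal N$. Both agents are offered $o$ only when both are coded. Then $A_x\cap B_y$ covers at least $0.49M$ equations. By Lemma 9(a), each agent is offered an item of value $5$, so neither takes $o$.

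*Obstruction.* Let $\psi\in\mathcal Y$, let $X$ be the set of equations violated by $x^*$, and let $f$ be deterministic and strategy-proof. Fix a coded type $\theta_2$ with assignment $y$. Call a key $j\notin B_y$ *lost* if no probe type with key $j$ receives $o$ against $\theta_2$. Let $V_1(\theta_2)$ be the set of equations of lost keys, and define $V_2$ symmetrically.

Against $\theta_2$, the target gives $o$ to every probe type whose key is outside $B_y$. Averaging over uniform coded opponents, we get
$$\mathbf E\big[\ell(g_\psi(\theta),f(\theta))\big]\ge\frac12\cdot\frac14\cdot\frac{\mathbf E|V_1|+\mathbf E|V_2|}{2M}.\tag{3}$$

Now draw two coded types $\theta_1,\theta_2$ uniformly, subject to $x\oplus y=x^*$. Each is uniform, and the list $z$ of agent 1 is independent of $\theta_2$. Suppose $|V_1(\theta_2)|\le0.47M$. By Lemma 9(b), with probability at least $0.98$ over $z$, no tuple of list $z$ lies in $V_1\cup X$. We claim that agent 1 then receives $o$.

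Take an item $(z,\kappa)$ that $\theta_1$ values at $5$. Some key $j\in\kappa\subseteq A_x$ has its equation outside $V_1\cup X$. Thus $j\notin B_y$ and $j$ is not lost. So some probe type receives $o$ and also values $(z,\kappa)$ at $5$.

Without money, it follows that agent 1 can obtain $o$, but cannot obtain any item that $\theta_1$ prefers to $o$. With money, suppose $\theta_1$ receives an outcome other than $o$. There is a probe type that receives $o$ and values this outcome at most $1$ less than $\theta_1$ does. It values $o$ exactly $2$ less, which contradicts Lemma 1(b). This proves the claim.

The same holds for agent 2, and at most one agent receives $o$. Therefore
$$\mathbf P(|V_1|>0.47M)+\mathbf P(|V_2|>0.47M)\ge0.96.$$
By (3), the expected distance is at least $0.47\cdot0.96/16>0.028$. Since $0.028>1/40$, Lemma 2 applies. □

### 6.2 REVENUE

One may hope that an architecture which cannot imitate a mechanism can still match its revenue. The next result rules this out.

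**Theorem 10.** *Assume* coNP ⊄ NP/poly. *There is a benchmark with two independent additive bidders in which each target is individually rational and extracts the full surplus, but no individually rational architecture attains $0.998$ times the target's revenue.*

*Proof.* The items are $o$ and two copies of $J$. For bidder $i$, copy $i$ is its *home* copy $H$, and the other is its *away* copy $G$. For $T\subseteq J$, write $H_T$ and $G_T$ for the corresponding items. There are three kinds of type:

| Type | Probability | Home key $k$ | Away key $k$ | $o$ |
|---|---|---|---|---|
| $p_A$ | $1/2$ | $(4+5\cdot\mathbf 1(k\in A))/M$ | $(1+3\cdot\mathbf 1(k\in A))/M$ | $1$ |
| $s$ | $1/6$ | $5/M$ | $5/M$ | $2$ |
| $t_j$ | $1/3$ | $4/M+5\cdot\mathbf 1(k=j)$ | $4\cdot\mathbf 1(k=j)+\mathbf 1(k=\bar j)$ | $0$ |

The key $j$ is uniform. The transversal is $A_x$ for bidder 1 and $B_y$ for bidder 2, with $x$ and $y$ uniform. If $\mathbf e_o$ is the unit vector of $o$, then every transversal $A$ satisfies
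$$p_A=\mathbf e_o+\frac1M\sum_{j\in A}t_j.\tag{4}$$

*Feasibility.* Let $\psi\in\mathcal N$. On supported profiles, the target gives each item to a bidder who values it most, and charges each bidder its full value. Ties on a key go to its home bidder, except at $(s,s)$, where they go to the other bidder. Ties on $o$ go to bidder 1, except that $o$ is unsold if both values are $0$.

We check that, against a fixed opponent, no supported type values another type's bundle above its price. The following table covers the bundles of $p_A$ and $s$. The last three columns bound the bundle's value to each kind of type. Entries in parentheses apply to bidder 1.

| Type, opponent | Bundle | Price | Any $p_{A'}$ | $s$ | Any $t_j$ |
|---|---|---|---|---|---|
| $p_A,\ p_B$ | $H$ (and $o$) | $13\ (14)$ | $13\ (14)$ | $10\ (12)$ | $13$ |
| $p_A,\ s$ | $H_A$ | $9$ | $9$ | $5$ | $9$ |
| $p_A,\ t_k$ | $o$, $H_{J\setminus\{k,\bar k\}}$ | $14-13/M$ | $14-13/M$ | $12$ | $13$ |
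| $s,\ p_B$ | $o$, $H$, $G_{J\setminus B}$ | $17$ | $15+3\lvert A'\setminus B\rvert/M$ | $17$ | $17$ |
| $s,\ s$ | $G$ (and $o$) | $10\ (12)$ | $5\ (6)$ | $10\ (12)$ | $5$ |
| $s,\ t_k$ | all but three keys | $22-15/M$ | $19$ | $22-15/M$ | $18$ |

Only the fourth row uses $\psi\in\mathcal N$. There $|A'\setminus B|\le0.51M$, so the value to $p_{A'}$ is below $17$.

A bundle of $t_j$ consists of some number $h$ of home keys, including $j$, and one or both of the away keys $j,\bar j$. Its price is at least $4h/M+6$. Every supported type other than $t_j$ and $t_{\bar j}$ values it at no more than this. If both away keys are included, the price is $4h/M+10$, which bounds its value to $t_{\bar j}$. Otherwise the opponent is $t_j$ or $t_{\bar j}$ and takes the home key $\bar j$. Then $t_{\bar j}$ values the bundle at no more than $4h/M+4$.

We extend the target to all reports by menus. Against a supported opponent, offer the bundles and prices above. Against $s$, also offer $H_A$ at price $9$ for every transversal $A$; the second row remains valid. Against an unsupported report, offer nothing. Supported types break ties toward their prescribed bundles.

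If either report is unsupported, at most one bidder is served. So the rule is feasible everywhere. Support can be recognized by solving linear equations, and a best transversal can be chosen one equation at a time, so the rule runs in polynomial time. On supported profiles its revenue is the maximum welfare $W(\theta)$. The bundles above also show that $W(\theta)\le36$ on these profiles, for every $\psi$.

*Obstruction.* Let $\psi\in\mathcal Y$. Fix a strategy-proof, individually rational mechanism, with allocation probabilities $a_i$ and utilities $u_i$. Let $\Delta(\theta)$ be $W(\theta)$ minus the expected payments. It is the sum of three non-negative terms: the welfare loss, $u_1(\theta)$ and $u_2(\theta)$.

Take $x\oplus y=x^*$, and write $A=A_x$ and $B=B_y$. Both $A\cap B$ and $J\setminus(A\cup B)$ have at most $\eta M$ keys.

First, type $p_A$ could report $s$. The vector $p_A-s$ equals $4/M$ on $H_A$, and $-1/M$ on the other home keys. It equals $-1/M$ on $G_A$, $-4/M$ on the other away keys, and $-1$ on $o$. Put $a=a_1(s,p_B)$. Since $u_1(s,p_B)\ge0$,
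$$
\begin{aligned}
u_1(p_A,p_B)&\ge\langle p_A-s,\,a\rangle\\
&\ge1-8\eta-\frac4M\Big[\sum_{k\in H_{A\setminus B}}(1-a_k)+\sum_{k\in G_{B\setminus A}}a_k\Big].
\end{aligned}
$$
At the profile $(s,p_B)$, bidder 1 has the higher value by $4/M$ on each item of the first sum. Bidder 2 has the higher value by $4/M$ on each item of the second. So the subtracted term is at most the welfare loss, and
$$u_1(p_A,p_B)\ge1-8\eta-\Delta(s,p_B).\tag{5}$$

Second, each $t_j$ could report $p_A$. Average these constraints over $j\in A$ and use (4). Since $A$ is half of $J$, for uniform $j\in J$ we obtain
$$2\,\mathbf E_j\,\Delta(t_j,p_B)\ge\frac1M\sum_{j\in A}u_1(t_j,p_B)\ge u_1(p_A,p_B)-a_{1,o}(p_A,p_B).\tag{6}$$

Together, (5) and (6) give
$$\Delta(s,p_B)+2\,\mathbf E_j\,\Delta(t_j,p_B)\ge1-8\eta-a_{1,o}(p_A,p_B).$$
Add the symmetric inequality for bidder 2, use $a_{1,o}+a_{2,o}\le1$, and average over $x$. Profiles of the form $(s,p)$ have probability $1/12$, and those of the form $(t,p)$ have probability $2/12$. Hence
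$$\mathbf E\,\Delta\ge\frac{1-16\eta}{12}=0.082.$$

Take the score to be the total payment minus $0.998\,W(\theta)$. Its expectation is at most $0.002\cdot36-0.082=-0.01$. Lemma 2 shows that no individually rational architecture attains expected score $0$ on $\mathcal N$. □

With correlated types we obtain a larger gap, already for assignment.

**Theorem 11.** *Assume* coNP ⊄ NP/poly. *For every $\epsilon>0$, there is a benchmark with two correlated unit-demand bidders and individually rational targets on which no individually rational architecture attains $7/8+\epsilon$ times the target's revenue.*

*Proof.* Use the formulas and sets of Section 5.1. The items are $o$ and a private copy of $J$ for each bidder. Let $1/\delta$ be a large integer. There are three kinds of type, with unlisted values $0$:

- $\mathrm{low}(x)$ has value $1+\delta$ for $o$, and $\delta$ on $A_x$.
- $\mathrm{probe}(y)$ has value $1$ for $o$, and $\delta$ on $J\setminus B_y$.
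- $\mathrm{high}$ has value $1/\delta$ for $o$.

Draw $y$ uniformly and make a random bidder $\mathrm{probe}(y)$. The other bidder is high with probability $\delta$, and $\mathrm{low}(y)$ otherwise.

*Feasibility.* Against $\mathrm{low}(y)$, the target offers $o$ at price $1$ and the items of $B_y$ for free. Against a probe, it offers $o$ at price $1/\delta$. Otherwise it offers nothing. Low types break ties against $o$, and all other types in its favor.

Neither a low type nor a probe buys at price $1/\delta$, so a conflict needs two low types. If $\psi$ is unsatisfiable, (1) shows that both then take private items. The revenue is $2-\delta$.

*Obstruction.* Let $x^*$ satisfy $\psi$. Suppose that, against $\mathrm{probe}(y)$, type $\mathrm{low}(y)$ receives $o$ with probability $q$. It pays at most $q+\delta$. The high type could imitate it, and so pays at most $1/\delta-(1/\delta-1)q+\delta$. The expected payment of the non-probe bidder is therefore at most $1+\delta$.

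Let $b_i(y)$ be the probability that bidder $i$ receives $o$ as $\mathrm{probe}(y)$ against $\mathrm{low}(y)$. The probe's expected payment is at most $b_i(y)+2\delta$.

For $x=y\oplus x^*$, the vector $\mathrm{low}(x)-\mathrm{probe}(y)$ is $\delta$ on $o$, and by (1) it is $0$ or $-\delta$ elsewhere. The probe receives other items with probability at most $1-b_i(y)$. By Lemma 1(b), at the profile $(\mathrm{low}(x),\mathrm{low}(y))$ the bidders thus receive $o$ with probabilities at least $2b_1(y)-1$ and $2b_2(x)-1$.

Feasibility gives $b_1(y)+b_2(x)\le3/2$. Averaging over $y$, the revenue is at most $7/4+3\delta$. For small $\delta$ this is below $(7/8+\epsilon)(2-\delta)$, and Lemma 2 applies. □

## 7 CONCLUSION AND OPEN QUESTIONS

We have shown that, unless coNP ⊆ NP/poly, every polynomial-time class that is strategy-proof by construction misses some small strategy-proof mechanisms. Neither more data nor longer training removes this loss. A general-purpose method must accept superpolynomial cost, a weaker guarantee, or a restriction on the markets and targets that it handles.

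Our bounds are for the worst case, and leave several questions:

- Values in Theorem 10 are correlated across items. Does the obstacle remain when all values are independent?
- What are the optimal constants for independent agents, for agreement and for revenue?
- Theorem 8 concerns deterministic architectures, as does Theorem 3 when there is money. How much can lotteries help in these cases?

## References

[1] H. Narasimhan and D.C. Parkes. A general statistical framework for designing strategy-proof assignment mechanisms. In *UAI*, 2016.

[2] T. Hashimoto. The generalized random priority mechanism with budgets. *J. Economic Theory*, 177, 2018.

[3] P. Dütting, Z. Feng, H. Narasimhan, D.C. Parkes, and S.S. Ravindranath. Optimal auctions through deep learning. In *ICML*, 2019.

[4] M. Curry, T. Sandholm, and J. Dickerson. Differentiable economics for randomized affine maximizer auctions. In *IJCAI*, 2023.

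[5] T. Wang, Y. Jiang, and D.C. Parkes. GemNet: Menu-based, strategy-proof multi-bidder auctions through deep learning. In *EC*, 2024.

[6] C.K. Yap. Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science*, 26, 1983.

[7] S. Brânzei and A.D. Procaccia. Verifiably truthful mechanisms. In *ITCS*, 2015.

[8] M. Curry, P.-Y. Chiang, T. Goldstein, and J. Dickerson. Certifying strategyproof auction networks. In *NeurIPS*, 2020.

[9] J. Milionis and W. Pires. On testing the incentive compatibility of single-parameter allocation mechanisms. arXiv:2609.17406, 2026.

[10] V. Conitzer and T. Sandholm. Complexity of mechanism design. In *UAI*, 2002.

[11] C. Daskalakis, A. Deckelbaum, and C. Tzamos. The complexity of optimal mechanism design. In *SODA*, 2014.

[12] C. Papadimitriou, M. Schapira, and Y. Singer. On the hardness of being truthful. In *FOCS*, 2008.

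[13] S. Chawla, N. Immorlica, and B. Lucier. On the limits of black-box reductions in mechanism design. In *STOC*, 2012.

[14] S.A. Cook and R.A. Reckhow. The relative efficiency of propositional proof systems. *J. Symbolic Logic*, 44, 1979.

[15] R.M. Karp and C.H. Papadimitriou. On linear characterizations of combinatorial optimization problems. *SIAM J. Computing*, 11, 1982.

[16] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.

[17] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48, 2001.

[18] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Computer and System Sciences*, 63, 2001.
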